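\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\EN}{\mathcal E_N}
\newcommand{\MSE}{\mathrm{MSE}^*_N}
\newcommand{\MID}{\mathit{MID}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{No Experiment Left Behind:\\ The Local DA Propensity Score Meets Minimax Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A district that assigns seats by deferred acceptance (DA) runs many experiments at once: lotteries at some schools and regression discontinuities at others. The local DA propensity score pools them. This paper asks how precisely \emph{any} method can estimate a constant school-sector effect from a given match. The answer is determined by $\V(\delta)$, the mean squared gap between offers and local scores at bandwidth $\delta$. With $N$ applicants and smoothness of order $p$, minimax mean squared error in every large DA market is within a constant factor of $\inf_\delta\{\delta^{2p}+1/(N\V(\delta))\}$, capped at one. The factor does not depend on $N$, on the cutoffs, on list lengths, or on the numbers of schools, types, and tie-breakers. One explicit instrumental variables estimator attains the bound in all markets. The usual score-controlled regression can miss it by a power of $N$, however its bandwidth is set. The formula relies on the structure of DA and fails for other assignment algorithms.
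\end{abstract}

\section{Introduction}

School districts that centralize admissions produce evidence on school quality as a by-product. Where seats are rationed by lottery, winners can be compared with losers. Where seats are rationed by test scores or auditions, applicants on either side of a cutoff can be compared, as in a regression discontinuity (RD) design. Under the deferred acceptance (DA) algorithm, one applicant may take part in a dozen such experiments. Whether any one of them affects her offer depends on how the others turn out.

Abdulkadiro\u{g}lu, Angrist, Narita, and Pathak (2022), hereafter AANP, combine these experiments by means of a \emph{local DA propensity score}, extending the lottery-based score of Abdulkadiro\u{g}lu et al.\ (2017). They show that offers are as good as random given the local score as a bandwidth shrinks, and they use this to estimate the effect of New York's Grade A high schools. They conclude that the score draws on every source of quasi-experimental variation in the match. This conclusion suggests a question that a balancing theorem cannot answer. How much information does a match contain, and does the local score find all of it?

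This paper shows that the score measures the information in a match up to a constant factor. Let $\V(\delta)$ be the mean squared difference between a Grade A offer dummy and its local score at bandwidth $\delta$. This curve can be estimated from match data before any outcome is observed. When tie-breaker densities and outcome regressions have $p$ derivatives in each tie-breaker, the smallest worst-case mean squared error available from $N$ applicants is of order
\[
\min\Big\{1,\ \inf_{\delta}\Big[\delta^{2p}+\frac1{N\V(\delta)}\Big]\Big\}.
\]
The statement holds market by market and for every $N$, with constants that depend only on smoothness. Such uniformity matters in a city like New York, where screened programs design their own tie-breakers and where AANP count 47,074 types among the 52,124 applicants in one cohort.

Score-controlled regression need not extract this information. Mixing lottery and screened schools brings into the sample applicants who are near a cutoff that is irrelevant to their treatment. Their presence keeps local linear controls from removing first-order bias. In a three-school example, bandwidths of the conventional order leave a bias that dominates the standard error, and in a version of that example no bandwidth delivers the optimal rate. The bound is attained instead by an instrument that varies one tie-breaker at a time. Its weights are built from AANP's \emph{most informative disqualification} (MID). The main technical step is an inequality showing that these one-at-a-time comparisons capture a fixed share of all offer variance while giving each applicant bounded weight.

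The information formula also limits what screening can teach. When screened schools use their own tie-breakers and $p=2$, precision is at most of order $N\V_0+(N\bar K)^{4/5}$, where $\V_0$ is the offer variance due to lotteries and $\bar K$ is the average rank of the assigned school. Shared tie-breakers can raise the second term to $(N^2\bar K)^{4/9}$, and no further.

The closest earlier work holds the market or algorithm fixed as the sample grows. Chen (2023) characterizes the effects identified by DA, shows that pooled estimators give RD variation vanishing weight, and develops local linear estimators for that variation. Narita and Yata (2021) define an approximate propensity score for general algorithms and establish asymptotic normality of the associated estimator. The smoothed score used below is a variant of theirs. Bertanha (2020) obtains an optimal root-$N$ rate from many cutoffs on one running variable. I know of no earlier lower bound for a general DA market, nor of an upper bound that is uniform over such markets.\footnote{Donoho (1994), Armstrong and Koles\'ar (2018), and Imbens and Wager (2019) obtain optimal linear procedures from convex programs that condition on the regressors. Theorem \ref{thm:main} can be read as evaluating the corresponding modulus of continuity for DA, with the regressors treated as random. The distinction matters: if all sampled types are distinct, the conditional problem is uninformative. The instrument below draws on recentering (Borusyak and Hull, 2023) and local polynomial RD (Hahn, Todd, and van der Klaauw, 2001). Borusyak and Kolerman-Shemer (2025) make the related point that an instrument aggregating RD shocks calls for similarly aggregated controls.}

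The next section defines the information in a match. Section \ref{sec:simple} uses small markets to show what an efficient estimator must overcome. Section \ref{sec:main} gives the main results, and Section \ref{sec:design} applies them to screening. Proofs are in the appendix.

\section{Measuring the Research Value of a Match}\label{sec:setup}

The setting is AANP's large market, in which cutoffs are fixed. An applicant's type $\theta$ consists of her preferences and priorities. Her tie-breakers $R=(R_0,\dots,R_V)$ take values in $(0,1]$, with smaller values favored. Tie-breakers $0,\dots,U$ are uniform lottery numbers, independent of one another and of $(\theta,\R)$, where $\R=(R_{U+1},\dots,R_V)$ collects the screened tie-breakers.

Number the options on an applicant's list $k=1,\dots,L$ in order of preference, suppressing dependence on $\theta$. Option $k$ uses tie-breaker $v_k$. It has label $a_k=1$ if it is a Grade A school and $a_k=0$ otherwise. Its \emph{personal cutoff} $\tau_k$ is the school's tie-breaker cutoff if the applicant has marginal priority there, 1 if her priority is better, and 0 if it is worse. Option $L$ is the outside option. It has $\tau_L=1$ and is the only option that uses the fictitious lottery $v=0$. DA gives each applicant the best option for which she qualifies, so the rank of her assignment and her Grade A offer dummy are
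\begin{equation}\label{eq:DA}
K=\min\{k:R_{v_k}\le\tau_k\},\qquad D=a_K .
\end{equation}
A \emph{market} is a distribution of $(\theta,R)$ together with these lists and cutoffs. Cutoffs may coincide, and schools may share tie-breakers in any pattern.

Fix an integer $p\ge1$ and a number $G\ge1$. Write $\partial_v^j$ for the $j$th derivative in screened tie-breaker $v$. The derivatives below are assumed to exist and be continuous.

\begin{assumption}\label{as:g}
Given $\theta$, the vector $\R$ has a positive density $g_\theta$ with $|\partial_v^jg_\theta|\le Gg_\theta$ for every screened $v$ and $1\le j\le p$.
\end{assumption}

\begin{assumption}\label{as:f}
The outcome is $Y=\beta D+\eta$, where $|\beta|\le1$, $E[\eta|\theta,R]=f_\theta(\R)$, and $\Var(\eta|\theta,R)\le1$. Moreover, $|f_\theta|\le1$ and $|\partial_v^jf_\theta|\le1$ for every screened $v$ and $1\le j\le p$.
\end{assumption}

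Assumption \ref{as:g} quantifies AANP's smoothness condition. It is preserved under mixing, so tie-breakers may be correlated through unobserved ability. Assumption \ref{as:f} is a reduced form of their constant-effects model; Section \ref{sec:adapt} turns to attendance effects. Neither assumption restricts mixed derivatives or links one type to another.

The researcher knows the cutoffs and observes $N$ independent copies of $(\theta,R,Y)$. For a given market, define
\[
\MSE=\inf_{\hat\beta}\ \sup\ E(\hat\beta-\beta)^2 .
\]
The supremum is over outcome distributions that satisfy Assumption \ref{as:f}. The infimum is over all estimators, including those that randomize or use knowledge of $g_\theta$. Call $1/\MSE$ the \emph{information} in the match. Throughout, $c$ and $C$ are positive constants that depend only on $(p,G)$ and may change from line to line, and $1/0=\infty$.

\section{From Offer Variance to Precision in Simple Markets}\label{sec:simple}

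Start with one screened Grade A school, a uniform tie-breaker, and a cutoff of $1/2$. The local score $\psi$ is $1/2$ within $\delta$ of the cutoff and equals $D$ elsewhere, so $E(D-\psi)^2=\delta/2$. A local polynomial estimator has squared bias of order $\delta^{2p}$ and variance of order $1/(N\delta)$. Balancing the two gives the familiar rate $N^{-2p/(2p+1)}$. Two features of a real match stand in the way of extending this calculation.

\subsection{Adding a Lottery}

Suppose there are two equally common types and one uniform screened tie-breaker, and let $x$ be that tie-breaker minus $1/2$. Type 1 ranks only a screened Grade A school $s$. Type 2 ranks a lottery school that is not Grade A, then $s$, and then a Grade A lottery school with spare seats. The first lottery school has capacity $\varepsilon/2$ and $s$ has capacity $(2-\varepsilon)/4$, where $0<\varepsilon\le1/4$. Their cutoffs are then $\varepsilon$ and $1/2$. Everyone accepts her offer. Let $f_1=-x$ and $f_2=x$, and let $\eta-f_\theta$ be independent standard normal noise.

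AANP's specification keeps applicants whose local score is strictly between 0 and 1. It controls for score dummies, a dummy for applying to $s$, a dummy for being in the window around the cutoff at $s$, and a linear term on each side of the cutoff within that window. Let $\tilde\beta$ be the resulting coefficient on $D$, computed with a bandwidth $0<\delta\le1/4$.

\begin{proposition}[Bias in Score-Controlled Regression]\label{prop:bias}
If $N\delta\to\infty$, with $\delta$ and $\varepsilon$ allowed to depend on $N$, then
\[
\tilde\beta-\beta=\frac{8\delta^2}{5\delta+16\varepsilon(1-\varepsilon)}\,(1+o_p(1))+O_p\big([N(\delta+\varepsilon)]^{-1/2}\big).
\]
If $\varepsilon$ is fixed and $\delta$ is of order $N^{-1/5}$, then $\sqrt N(\tilde\beta-\beta)\to\infty$ in probability. If $\varepsilon=1/N$, there is no deterministic bandwidth sequence for which $\tilde\beta-\beta=o_p(N^{-1/3})$.
\end{proposition}

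The outcome regressions here are exactly linear, and yet local linear control fails. Type 2 is in the sample because of the lottery. Crossing the cutoff at $s$ does not change her Grade A status, but she helps determine the slope that is applied to type 1.

With $\varepsilon$ fixed and a bandwidth of the order targeted by standard selectors, any interval of length $O_p(N^{-1/2})$ centered at $\tilde\beta$ has coverage tending to zero. A smaller bandwidth repairs this. It does not repair the case $\varepsilon=1/N$, where Theorem \ref{thm:main} with $p=2$ shows that an error of order $N^{-2/5}$ is attainable.\footnote{The example concerns what the specification guarantees. It does not show that AANP's estimates for New York, which are supported by balance tests, are materially biased.}

\subsection{Adding Screened Schools}\label{sec:m}

Now take an applicant who ranks $m$ screened schools that are not Grade A, followed by a Grade A school that is sure to admit her. The $m$ schools have distinct tie-breakers and she is near all $m$ cutoffs, so her local score is $0.5^m$. Conditioning on this score compares applicants who missed all $m$ cutoffs with applicants who typically cleared half of them. The biases of many RD designs can then accumulate.

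Comparing applicants who differ at only one cutoff avoids this accumulation. But an applicant who missed every cutoff enters $m$ such comparisons, and her outcome receives $m$ times the usual weight. A bound that is free of $m$ requires a weighting that corrects the repetition for any list, while retaining a fixed share of the variation in offers.

\section{The Information in a DA Match}\label{sec:main}

\subsection{Local Scores and Main Theorem}

A local score conditions on a coarse record $X=(X_v)_{v>U}$ of the screened tie-breakers. It treats each $R_v$ as an independent draw from a known distribution $\mu_v$, which for lotteries is uniform on $(0,1]$. Two records are used here.

\emph{The window score.} Call a market \emph{$\delta$-separated} if, for each type and each screened $v$, the windows $(\tau_k-\delta,\tau_k+\delta]$ at the listed schools that use $v$ and give the type marginal priority are disjoint subsets of $(0,1]$. In such a market, if $R_v$ lies in a window, let $X_v$ name the window and let $\mu_v$ be uniform on it. Otherwise, let $X_v=R_v$ and let $\mu_v$ be the point mass at $R_v$.

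\emph{The smoothed score.} In any market, let $X_v=R_v+\delta\zeta_v$. The researcher draws the $\zeta_v$ independently from the density $\phi(u)\propto\max\{0,1-u^2\}^{p+1}$. Let $\mu_v$ have density proportional to $\phi((X_v-r)/\delta)$ for $r\in(0,1]$.

In either case, let $\mu$ be the product of the $\mu_v$ and let $F_v$ be the distribution function of $\mu_v$. Following AANP, define
\[
\MID^v_k=\max\{\tau_j:j<k,\ v_j=v\},\qquad\max\emptyset=0 .
\]
An applicant can be seated at $k$ only if $R_{v_k}$ lies in the \emph{slot} $(\MID^{v_k}_k,\tau_k]$, which may be empty. Write $\alpha_k$ for the mass of this slot under $\mu_{v_k}$. The scores for option $k$ and for the Grade A sector are
\begin{equation}\label{eq:score}
\psi_k=\mu(K=k)=\alpha_k\prod_{v\ne v_k}\big(1-F_v(\MID^v_k)\big),\qquad\psi=\sum_ka_k\psi_k .
\end{equation}
For the window score, a screened $F_v$ equals $0$, $0.5$, or $1$ at each cutoff, and \eqref{eq:score} is AANP's local DA propensity score. The smoothed score extends it to markets with crowded cutoffs. For either score, define the \emph{offer variance}
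\[
\V(\delta)=E(D-\psi)^2 .
\]

\begin{theorem}[Information in a DA Match]\label{thm:main}
There is a $\delta_0\in(0,1/100]$, depending only on $(p,G)$, such that for every market satisfying Assumption \ref{as:g}, every $N$, and every $0<\delta\le\delta_0$,
\[
c\,\min\Big\{\delta^{2p},\frac1{N\V(\delta)}\Big\}\ \le\ \MSE\ \le\ C\max\Big\{\delta^{2p},\frac1{N\V(\delta)}\Big\}.
\]
Here $\V$ may be computed from the smoothed score or, if the market is $\delta$-separated, from AANP's window score.
\end{theorem}

The two sides agree up to a constant at any bandwidth that balances $\delta^{2p}$ and $1/(N\V(\delta))$. At that bandwidth, the information in the match is of order $N\V(\delta)$. No estimator does better by more than a constant factor, whether it uses applicants far from cutoffs, intersections of cutoffs, or knowledge of the tie-breaker distribution.

One ingredient is a uniform version of AANP's propensity score theorem. Let $\nu$ be the true distribution of $R$ given $(\theta,X)$, and let $\nu_k=\nu(K=k)$. With many tie-breakers, $\nu$ can be far from $\mu$ in total variation even at a small bandwidth. The assignment probabilities they imply are nevertheless close.

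\begin{proposition}[Uniform Accuracy of the Local Score]\label{prop:chi}
Suppose Assumption \ref{as:g} holds and $\kappa=e^{2G\delta}\le3/2$. Then
\[
\sum_{k:\,\nu_k>0}\frac{(\psi_k-\nu_k)^2}{\nu_k}\le\frac{(\kappa-1)^2}{1-(\kappa-1)^2}
\qquad\text{and}\qquad
E_\nu(D-\psi)^2\le\tfrac43\Var_\nu(D).
\]
\end{proposition}

\subsection{The MID-Weighted Instrument}

Fix $(\theta,X)$ and a tie-breaker $w\ge1$. View $D$ as a function of $R_w$, holding the other tie-breakers at their realized values. Let $\Pi_wD$ be its least squares projection under $\mu_w$ onto constants if $w$ is a lottery, and onto polynomials of degree less than $p$ if $w$ is screened. For example, take the window score with $p=2$ and $R_w=\tau+\delta u$ inside a window. Then
\[
D-\Pi_wD=\Delta_w\big(1\{u\le0\}-0.5+0.75u\big),
\]
where $\Delta_w\in\{-1,0,1\}$ is the change in this applicant's $D$ caused by clearing the cutoff. The slope correction is thus applied only to those for whom the cutoff matters.

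Next, let $K_w=\min\{k:v_k\ne w,\ R_{v_k}\le\tau_k\}$. This is the option the applicant would get if every school using $w$ rejected her. The instrument is
\begin{equation}\label{eq:Z}
Z=\sum_{w=1}^V\omega_w\,(D-\Pi_wD),\qquad\omega_w=\frac1{1+\sum_{v\ne w}F_v(\MID^v_{K_w})}.
\end{equation}
Given $(\theta,X)$, the weight $\omega_w$ does not depend on $R_w$, so it preserves the orthogonality of $D-\Pi_wD$ to the functions projected on. For the applicant in Section \ref{sec:m} who misses all $m$ cutoffs, the weight on each of these tie-breakers is $2/(m+1)$. Only tie-breakers on the applicant's list contribute to \eqref{eq:Z}, and no estimate of $g_\theta$ is needed.

\begin{proposition}[Strength and Validity]\label{prop:moments}
Suppose Assumptions \ref{as:g} and \ref{as:f} hold and $\delta\le\delta_0$. Let $Q=E[ZD]$. For either score,
\[
|Z|\le C,\qquad Q\ge c_1\V(\delta),\qquad E[Z^2]\le CQ,\qquad|E[Z\eta]|\le C\delta^pQ,
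\]
where $c_1>0$ depends only on $p$.
\end{proposition}

The associated estimator $\hat\beta_\delta$ is $\sum_iZ_iY_i/\hat Q_\delta$ truncated to $[-1,1]$, where $\hat Q_\delta=\sum_iZ_iD_i$. Set $\hat\beta_\delta=0$ if $\hat Q_\delta\le0$. This estimator attains the upper bound in Theorem \ref{thm:main}.\footnote{Rule \eqref{eq:DA} is a decision list in the sense of Rivest (1987). Bounds on variance by one-coordinate influences go back to Efron and Stein (1981); O'Donnell, Saks, Schramm, and Servedio (2005) give a weighted bound for decision trees. Lemma \ref{lem:mid}, which underlies Proposition \ref{prop:moments}, belongs to this family. Its weighted sum of influences is also bounded pointwise, and it holds under an unknown dependent distribution.}

\subsection{Bandwidth Choice and Attendance Effects}\label{sec:adapt}

A suitable bandwidth can be found from the match data alone. Using the smoothed score, let $\hat\delta$ be the smallest $\delta\in\{\delta_0,\delta_0/2,\delta_0/4,\dots\}$ with $\hat Q_\delta\ge\delta^{-2p}$. Since $\hat Q_\delta\le CN$, only finitely many values need to be checked. Put $\hat\beta=\hat\beta_{\hat\delta}$, or $\hat\beta=0$ if no value qualifies. Again using the smoothed score, define
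\[
\EN=\min\Big\{1,\ \inf_{0<\delta\le\delta_0}\Big[\delta^{2p}+\frac1{N\V(\delta)}\Big]\Big\}.
\]

\begin{theorem}[One Estimator for Every Market]\label{thm:adapt}
For every market satisfying Assumption \ref{as:g} and every $N$,
\[
c\,\EN\ \le\ \MSE\ \le\ \sup E(\hat\beta-\beta)^2\ \le\ C\,\EN .
\]
\end{theorem}

The upper bound carries over to the effect of attendance, $A$. Suppose that $Y=\beta A+\eta$ and $A=\gamma D+\eta'$ with $\gamma\ne0$, where $(\beta,\eta)$ and $(\gamma,\eta')$ obey the restrictions in Assumption \ref{as:f}. Both $A$ and $Y/2$ then satisfy that assumption, so Theorem \ref{thm:adapt} supplies estimates $\hat\gamma$ of $\gamma$ and $\hat\rho$ of $\beta\gamma$. Their ratio, truncated to $[-1,1]$, is within $4(|\hat\rho-\beta\gamma|+|\hat\gamma-\gamma|)/|\gamma|$ of $\beta$. To see this, separate the cases $|\hat\gamma-\gamma|\le|\gamma|/2$ and $|\hat\gamma-\gamma|>|\gamma|/2$. The ratio therefore has mean squared error at most $C\EN/\gamma^2$.

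\section{A Report Card for Screening}\label{sec:design}

\subsection{Shared vs.\ School-Specific Tie-Breakers}

A cutoff can affect an applicant's offer only if she fails to get a school she likes better. A match that seats most applicants near the top of their lists should therefore generate little RD variation. Let $\bar K=E[K]$, and let $\V_0=E\Var(D|\theta,\R)$ be the offer variance due to lotteries.

\begin{proposition}[Information and Average Rank]\label{prop:rank}
In every market satisfying Assumption \ref{as:g},
\[
cN\V_0\ \le\ 1/\MSE\ \le\ C\big[N\V_0+(N^2\bar K)^{2p/(4p+1)}\big].
\]
If no two schools share a screened tie-breaker, the last term can be replaced by $(N\bar K)^{2p/(2p+1)}$. For every $N$, each upper bound is attained up to a constant by a market in the corresponding class with $\V_0=0$ and $\bar K\le3$.
\end{proposition}

With $p=2$, no lottery, and bounded average rank, information is at best of order $N^{4/5}$ under school-specific screening and $N^{8/9}$ under a common exam. Adding schools or lengthening lists cannot improve on these orders. A match without lotteries can have information of order $N$ only if its average rank is at least of order $N^{1/(2p)}$. These limits apply to all estimators, and so complement Chen's (2023) finding about the weights used by pooled ones.

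\subsection{Other Assignment Algorithms}

The smoothed score $\psi=\mu(D=1)$, and hence $\EN$, can be defined for any assignment rule, in the spirit of Narita and Yata (2021). Outside DA, however, offer variance can greatly overstate what the data reveal.

\begin{proposition}[Failure Outside DA]\label{prop:other}
Let there be one type and $V=N^2$ independent uniform screened tie-breakers. Replace \eqref{eq:DA} by $D=1\{\sum_{v=1}^VR_v\le V/2\}$. Then $\EN\to0$ as $N\to\infty$, while $\MSE\ge c$ for all $N$.
\end{proposition}

Under this rule, a single tie-breaker is rarely decisive, and a confounder that is smooth in each tie-breaker can imitate the offer. Under DA, every assignment is settled by one tie-breaker at the last school the applicant reaches.

\section{Summary and Open Questions}

The local DA propensity score was introduced to remove selection bias. It also measures how much can be learned from a match. Up to constants that do not depend on the market, offer variance determines minimax precision, and a MID-weighted instrument attains that precision. Regression with pooled running-variable controls need not do so.

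Several questions remain. The constants here are far from sharp, so the results rank procedures by order of magnitude and leave their performance in a given district to be checked. Smoothness is taken as known, and $G$ is large when distinct tie-breakers are nearly identical. Cutoffs are fixed at their large-market values. Finally, the pooling of different cutoffs relies on constant effects. With heterogeneous effects, the information in a match will depend on which average is sought.

\appendix
\section{Proof of Theorem \ref{thm:main}}

By Bayes' rule, $\nu$ has density proportional to $g_\theta$ with respect to $\mu$. Each screened $\mu_v$ is supported on an interval of length at most $2\delta$, we have $|\partial_v\log g_\theta|\le G$, and $g_\theta$ does not depend on lottery numbers. With $\kappa=e^{2G\delta}\le3/2$, this gives the following property.
\begin{quote}
(T) Under $\nu$, given all other tie-breakers, $R_v$ has a density $\ell$ with respect to $\mu_v$ that satisfies $\sup\ell/\inf\ell\le\kappa$ on the support of $\mu_v$. In particular, $1/\kappa\le\ell\le\kappa$.
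\end{quote}
Two consequences of \eqref{eq:DA} are used repeatedly. First, $\{K\ge k\}$ is the product set $\bigcap_v\{R_v>\MID^v_k\}$. Second, the slots of the options $j<k$ that use $v$ partition $(0,\MID^v_k]$. Hence
\[
F_v(\MID^v_k)=\sum_{j<k:\,v_j=v}\alpha_j,\qquad M_k:=\sum_vF_v(\MID^v_k)=\sum_{j<k}\alpha_j .
\]

\subsection*{Proof of Proposition \ref{prop:chi}}

The argument uses only (T), the fact that $\mu$ is a product measure, and the fact that $\mu$ and $\nu$ have the same null sets. For $k$ with $\mu(K\ge k)>0$, let
\[
\chi_k=\sum_{j\ge k:\,\nu_j>0}\frac{\mu(K=j|K\ge k)^2}{\nu(K=j|K\ge k)}-1,\qquad\bar\chi=\frac{(\kappa-1)^2}{1-(\kappa-1)^2}.
\]
The first claim is $\chi_1\le\bar\chi$. We prove $\chi_k\le\bar\chi$ by backward induction. At the last such $k$, $\chi_k=0$. For an earlier $k$, put $\lambda=\mu(K=k|K\ge k)<1$ and $\lambda'=\nu(K=k|K\ge k)<1$. If $\lambda=0$, then $\chi_k=\chi_{k+1}$, so suppose $\lambda>0$.

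Within the product set $\{K\ge k\}$, whether $K=k$ depends on $R_{v_k}$ alone. Applying (T) at each value of the other tie-breakers and integrating gives
\[
\lambda'(1-\lambda)=\varrho\,\lambda(1-\lambda')\quad\text{for some }\varrho\in[1/\kappa,\kappa].
\]
Thus $\lambda'-\lambda=(\varrho-1)\lambda(1-\lambda')$, and
\[
d:=\frac{(\lambda-\lambda')^2}{\lambda'(1-\lambda')}\le(\kappa-1)^2\frac{\lambda^2}{\lambda'} .
\]
Since $\lambda^2/\lambda'+(1-\lambda)^2/(1-\lambda')=1+d$, the induction hypothesis gives
\[
\chi_k=d+\frac{(1-\lambda)^2}{1-\lambda'}\chi_{k+1}\le d+\Big(1+d-\frac{\lambda^2}{\lambda'}\Big)\bar\chi=\bar\chi+d(1+\bar\chi)-\frac{\lambda^2}{\lambda'}\bar\chi\le\bar\chi .
\]
The last step uses $(\kappa-1)^2(1+\bar\chi)=\bar\chi$.

For the second claim, $\psi-E_\nu D$ is the covariance under $\nu$ of $D$ and $\psi_K/\nu_K$. The latter has variance $\chi_1\le1/3$. By Cauchy--Schwarz, $(\psi-E_\nu D)^2\le\Var_\nu(D)/3$. \qed

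\subsection*{Proof of Proposition \ref{prop:moments}}

Fix $(\theta,X)$. Let $I_w$ be the probability that redrawing tie-breaker $w$ changes the offer dummy, and let $J$ be the weighted sum of these probabilities:
\[
I_w(r)=\mu_w\{r_w':D(r'_w,r_{-w})\ne D(r)\},\qquad J=\sum_{w\ge1}\omega_wI_w .
\]

\begin{lemma}\label{lem:mid}
$J\le2$ everywhere, and $E_\nu J\ge\Var_\nu(D)/4000$.
\end{lemma}

\begin{proof}
Suppose $K=k$ and $w\ne v_k$. Then $K_w=k$, and redrawing $R_w$ changes the assignment only if the new value is at most $\MID^w_k$. So $I_w\le F_w(\MID^w_k)$. If $M_k=0$, these terms vanish. Otherwise $\omega_w=1/(1+M_k-F_w(\MID^w_k))\le1/M_k$, and the terms with $w\ne v_k$ sum to at most 1. The term with $w=v_k$ is at most 1. This proves $J\le2$. The lower bound takes three steps.

\emph{Step 1: Reduction to slot masses.} The event $\{K=k\}$ requires $R_{v_k}$ to lie in slot $k$ and the other tie-breakers to satisfy the conditions they satisfy in $\{K\ge k\}$. By (T),
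\begin{equation}\label{eq:hazard}
\tfrac12\alpha_k\,\nu(K\ge k)\le\nu_k\le2\alpha_k .
\end{equation}
On $\{K=k\}$, moving $R_{v_j}$ into the slot of an option $j<k$ changes the assignment to $j$. Slots on the same tie-breaker are disjoint, so for every $w$,
\begin{equation}\label{eq:Iw}
I_w\ge\sum_{j<k:\,v_j=w,\ a_j\ne a_k}\alpha_j\qquad\text{on }\{K=k\}.
\end{equation}
On this event, $\omega_w\ge1/(1+M_k)$ for $w\ne v_k$. For $w=v_k\ge1$, we have $1/\omega_w\le1+M_k+\Xi$, where
\[
\Xi=\sum_{j>k:\,v_j\ne w}\alpha_j1\{K_w\ge j\}.
\]
For each $j$ in this sum, $\{K=k,K_w\ge j\}$ is the product set on which $R_w$ lies in slot $k$ and $R_v>\MID^v_j$ for all $v\ne w$. The argument for \eqref{eq:hazard} gives
\[
\tfrac12\alpha_j\,\nu(K=k,K_w\ge j)\le\nu(K=k,K_w=j).
\]
Summing over $j$ shows that $E_\nu[\Xi|K=k]\le2$ when $\nu_k>0$. By Jensen's inequality, $E_\nu[\omega_w|K=k]\ge1/(3+M_k)$. This bound thus holds for every $w\ge1$. The right side of \eqref{eq:Iw} is constant on $\{K=k\}$, so
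\[
E_\nu J\ge H:=\sum_k\frac{\nu_kO_k}{3+M_k},\qquad O_k=\sum_{j<k:\,a_j\ne a_k}\alpha_j .
\]

\emph{Step 2: The top of the list.} Let $k_0\le L$ be the last index with $M_{k_0}<1/4$. Then $\sum_{k\le k_0}\alpha_k\ge1/4$; when $k_0=L$, this is because $\alpha_L=1$. Let $m_0$ and $m_1$ be the parts of this sum with labels 0 and 1. Exchanging the labels changes neither $H$ nor $\Var_\nu(D)$, so assume $m_0\ge m_1$. Then $m_0\ge1/8$.

For $k\le k_0$, \eqref{eq:hazard} gives $\nu(K\ge k)\ge1-2M_k\ge1/2$, and hence $\nu_k\ge\alpha_k/4$. Therefore
\[
H\ge\frac1{13}\sum_{k\le k_0}\alpha_kO_k=\frac{m_0m_1}{13}\ge\frac{m_1}{104},
\qquad\text{so}\qquad
\nu(K\le k_0,D=1)\le2m_1\le208H .
\]

\emph{Step 3: The rest of the list.} Let $k_1$ be the first index $k\in(k_0,L]$ with $\sum_{j<k:\,a_j=1}\alpha_j>M_k/2$. Put $k_1=L+1$ if there is none. If $k_0<k<k_1$ and $a_k=1$, then $O_k\ge M_k/2$ and $M_k\ge1/4$, so $O_k/(3+M_k)\ge1/26$. These options have total probability at most $26H$. With Step 2,
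\[
P:=\nu(K<k_1,D=1)\le234H .
\]
If $k_1\le L$, then \eqref{eq:hazard} and the definition of $k_1$ give
\[
P\ge\tfrac12\,\nu(K\ge k_1)\sum_{j<k_1:\,a_j=1}\alpha_j\ge\tfrac1{16}\,\nu(K\ge k_1).
\]
In all cases, $\Var_\nu(D)\le\nu(D=1)\le17P\le4000H$.
\end{proof}

\begin{lemma}\label{lem:poly}
There are positive constants $c_p,C_p$, depending only on $p$, such that for every $w\ge1$ and all values of the other tie-breakers,
\[
|D-\Pi_wD|\le C_pI_w\ \text{ on the support of }\mu_w,\qquad\int(D-\Pi_wD)^2d\mu_w\ge c_p\int I_w\,d\mu_w .
\]
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the variance of $D$ under $\mu_w$, so that $\int I_wd\mu_w=2\sigma^2$. For a lottery, $|D-\Pi_wD|=I_w$ and the integral of its square is $\sigma^2$. For a point mass, all terms vanish.

In the remaining cases, rescale the support of $\mu_w$ to $[0,1]$. The density is proportional to $z^{p+1}$ for a nonnegative concave function $z$. Concavity gives $z(t)\ge t(1-t)\max z$, so the density is at least $[t(1-t)]^{p+1}$. By equivalence of norms in finite dimensions, there is a $B\ge1$, depending only on $p$, with
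\[
\|q\|_\infty+\|q'\|_\infty\le B\|q\|_{L^2(\mu_w)}
\]
for all polynomials $q$ of degree less than $p$.

For bounded $e$, we have $\|\Pi_we\|_2^2=\int e\,\Pi_we\,d\mu_w\le B\|e\|_1\|\Pi_we\|_2$. Hence $\|\Pi_we\|_\infty\le B^2\|e\|_1$. Fix $t$ and take $e=D-D(t)$. Since $\Pi_w$ preserves constants and $\|e\|_1=I_w(t)$, the first claim follows.

Now let $q=\Pi_wD$, so that $\|q'\|_\infty\le B$. If $q$ never equals $1/2$ on $[0,1]$, then $|D-q|\ge1/2$ on all of $\{D=1\}$ or on all of $\{D=0\}$. Each set has mass at least $\sigma^2$, so $\int(D-q)^2d\mu_w\ge\sigma^2/4$. Otherwise, $q\in[1/4,3/4]$ on a subinterval of length $1/(4B)$. There $|D-q|\ge1/4$, and the mass of the subinterval is bounded below by a positive constant depending only on $p$. Since $\sigma^2\le1/4$, the second claim follows.
\end{proof}

Choose $\delta_0\le1/100$ so that $\delta\le\delta_0$ implies $\kappa\le3/2$ and $(\kappa-1)C_p\le c_p/2$. The two lemmas give $|Z|\le C_pJ\le2C_p$, and so $E[Z^2]\le2C_p^2E[J]$.

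Fix $w$, and condition on $\theta$, $X$, and the other tie-breakers. The weight $\omega_w$ is then constant, and $R_w$ has the density $\ell$ in (T). Write $e=D-\Pi_wD$. Since $\int eD\,d\mu_w=\int e^2d\mu_w$ and $|\ell-1|\le\kappa-1$,
\[
\int eD\,\ell\,d\mu_w\ge\big(c_p-(\kappa-1)C_p\big)\int I_w\,d\mu_w\ge\frac{c_p}4\int I_w\,\ell\,d\mu_w .
\]
Multiply by $\omega_w$, take expectations, and sum over $w$. This gives $Q\ge c_pE[J]/4$, and therefore $E[Z^2]\le CQ$. Lemma \ref{lem:mid} and Proposition \ref{prop:chi} give $E[J]\ge3\V(\delta)/16000$, and therefore $Q\ge c_1\V(\delta)$.

Finally, $E[Z\eta]=E[Zf_\theta]$. If $w$ is a lottery, $f_\theta\ell$ is constant in $R_w$, so $\int ef_\theta\ell\,d\mu_w=0$. If $w$ is screened, Leibniz's rule gives $|\partial^p_w(f_\theta\ell)|\le2^pG\ell\le2^{p+1}G$ on the support of $\mu_w$. There, $f_\theta\ell$ is within $C\delta^p$ of a Taylor polynomial of degree $p-1$, to which $e$ is orthogonal. Hence
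\[
\Big|\int ef_\theta\,\ell\,d\mu_w\Big|\le C\delta^p\int|e|\,d\mu_w\le C\delta^p\int I_w\,\ell\,d\mu_w .
\]
Summing as before yields $|E[Z\eta]|\le C\delta^pE[J]\le C\delta^pQ$. \qed

\subsection*{The upper bound}

Put $n_\delta=NQ$ and $S_\delta=\sum_iZ_i\eta_i$. Proposition \ref{prop:moments} and $E[\eta^2|\theta,R,X]\le2$ imply
\begin{equation}\label{eq:S}
E[S_\delta^2]\le C(n_\delta+n_\delta^2\delta^{2p}),\qquad\Pr(\hat Q_\delta<n_\delta/2)\le C/n_\delta .
\end{equation}
The second bound is Chebyshev's inequality, since $\hat Q_\delta$ has mean $n_\delta$ and variance at most $Cn_\delta$. The error $|\hat\beta_\delta-\beta|$ is always at most 2, and it is at most $|S_\delta|/\hat Q_\delta$ when $\hat Q_\delta>0$. Splitting on whether $\hat Q_\delta\ge n_\delta/2$ gives
\begin{equation}\label{eq:mse}
E(\hat\beta_\delta-\beta)^2\le C(\delta^{2p}+1/n_\delta).
\end{equation}
The upper bound follows from $n_\delta\ge c_1N\V(\delta)$.

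\subsection*{The lower bound}

The lower bound uses a smoothed version of the score as a confounder.

\begin{lemma}\label{lem:h}
For either score and $\delta\le\delta_0$, there are functions $h_\theta(\R)\in[0,1]$ with $E(D-h_\theta)^2\le\frac43\V(\delta)$ and with continuous derivatives satisfying $|\partial_v^jh_\theta|\le B_1\delta^{-j}$ for $1\le j\le p$. The constant $B_1\ge1$ depends only on $p$.
\end{lemma}

\begin{proof}
For the smoothed score, let $h_\theta(\R)=E[\psi|\theta,R]$. This is the convolution of a $[0,1]$-valued function of $X$ with a product kernel, so $|\partial^j_vh_\theta|\le\delta^{-j}\|\phi^{(j)}\|_1$. Jensen's inequality gives $E(D-h_\theta)^2\le\V(\delta)$.

For the window score, fix an even $C^\infty$ function $b$ with values in $[0,1]$, equal to 1 for $|u|\le1/3$ and to 0 for $|u|\ge2/3$. Define a record $X'$ as follows, randomizing independently across $v$. If $R_v=\tau+\delta u$ lies in a window, then $X'_v$ names the window with probability $b(u)$. In all other cases $X'_v=R_v$. Given $(\theta,X')$, the law of $R$ is proportional to $g_\theta\mu'$, where $\mu'$ is a product measure. Each screened factor of $\mu'$ is a point mass or has density proportional to $b$ on a window. So (T) holds, and Proposition \ref{prop:chi} applies to $\psi'=\mu'(D=1)$.

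Let $h_\theta(\R)=E[\psi'|\theta,R]$. Since $X$ is a function of $(\theta,X')$,
\[
E(D-h_\theta)^2\le E(D-\psi')^2\le\tfrac43E\Var(D|\theta,X')\le\tfrac43E\Var(D|\theta,X)\le\tfrac43\V(\delta).
\]
To check smoothness, write $h_\theta=E[D(R')|\theta,\R]$, where $R'$ is drawn from $\mu'$. Given $(\theta,\R)$, the coordinates of $R'$ are independent, and the law of a screened $R'_v$ depends on $\R$ only through $R_v$. Averaging $D(R')$ over the other coordinates leaves a step function of $R'_v$ that jumps only at window centers. Thus $h_\theta$ agrees with this step function when $R_v$ is outside the windows. In a window where the step function moves from $h^-$ to $h^+$, symmetry of $b$ gives
\[
h_\theta=h^-+(h^+-h^-)\Lambda(u),\qquad
\Lambda(u)=\begin{cases}b(u)/2,&u\le0,\\1-b(u)/2,&u>0.\end{cases}
\]
The function $\Lambda$ is $C^\infty$, equals 0 for $u\le-2/3$, and equals 1 for $u\ge2/3$. The derivative bounds follow.
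\end{proof}

Let $\beta_1=\min\{\delta^p/B_1,(N\V(\delta))^{-1/2}\}$. Compare the model $(\beta,f_\theta)=(0,0)$ with the model $(\beta,f_\theta)=(\beta_1,-\beta_1h_\theta)$, each with standard normal noise. Both satisfy Assumption \ref{as:f}, and they share the same market. The Kullback--Leibler divergence between the two sample distributions is
\[
\tfrac12N\beta_1^2E(D-h_\theta)^2\le\tfrac23 .
\]
By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $1/\sqrt3$. Le Cam's two-point bound states that every estimator has mean squared error at least $\beta_1^2(1-\mathrm{TV})/8$ under one of the two models (Tsybakov, 2009, Chapter 2). Hence $\MSE\ge\beta_1^2/20$, which completes the proof of Theorem \ref{thm:main}. \qed

\section{Remaining Proofs}

\subsection{Proof of Theorem \ref{thm:adapt}}

Theorem \ref{thm:main} and the constant estimator 0 give $\MSE\le C\EN$. It therefore suffices to bound both $\EN$ and $\sup E(\hat\beta-\beta)^2$ by $C\,\MSE$.

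Call a grid value $\delta$ \emph{adequate} if $c_1N\V(\delta)\ge2\delta^{-2p}$. If $\delta$ is not adequate, Theorem \ref{thm:main} gives $\MSE\ge c\delta^{2p}$. If no value is adequate, then $\MSE\ge c\delta_0^{2p}$ and we are done, since $\EN\le1$ and $|\hat\beta-\beta|\le2$. Otherwise let $\delta_*$ be the smallest adequate value, which exists because $\V\le1$. Then $\EN\le C\delta_*^{2p}$. Also $\MSE\ge c\delta_*^{2p}$, because $\delta_*/2$ is not adequate. It remains to show that $E(\hat\beta-\beta)^2\le C\delta_*^{2p}$.

For every grid value $\delta$,
\begin{equation}\label{eq:each}
E\big[(\hat\beta_\delta-\beta)^21\{\hat Q_\delta\ge\delta^{-2p}\}\big]\le C\delta^{2p}.
\end{equation}
If $n_\delta\ge\delta^{-2p}$, this follows from \eqref{eq:mse}. If $n_\delta<\delta^{-2p}$, the left side is at most $\delta^{4p}E[S_\delta^2]$, and \eqref{eq:S} applies.

On the event $\hat Q_{\delta_*}\ge\delta_*^{-2p}$, we have $\hat\delta\le\delta_*$. Summing \eqref{eq:each} over the geometric sequence of grid values $\delta\le\delta_*$ bounds the contribution of this event by $C\delta_*^{2p}$. Since $n_{\delta_*}\ge2\delta_*^{-2p}$, \eqref{eq:S} shows that the complementary event has probability at most $C\delta_*^{2p}$. The squared error there is at most 4. \qed

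\subsection{Proof of Proposition \ref{prop:bias}}

Type 2 has $\psi=1-\varepsilon$, and her $D$ is independent of $x$. Type 1 is in the estimation sample only inside the window, where $\psi=1/2$ and $D-\psi=-\operatorname{sign}(x)/2$. Set all variables to zero outside the estimation sample. Let $k$ be the window dummy, and let $1_1$ and $1_2$ be the type dummies. The controls span the same space as
\[
1_1k,\qquad1_2k,\qquad1_2(1-k),\qquad k|x|,\qquad kx,
\]
and this space contains $\psi$.

By symmetry in $x$ and independence of the lottery, $D-\psi$, $kx$, and $\eta$ are orthogonal to the first four controls. The error $\eta$ is also orthogonal to $kx$, because the two types have opposite slopes. Since $E[(D-\psi)kx]=-\delta^2/4$ and $E[kx^2]=2\delta^3/3$, the population residual of $D$ is $\tilde D=D-\psi+3kx/(8\delta)$. It is bounded, and
\[
E[\tilde D^2]=\frac\delta4+\frac{\varepsilon(1-\varepsilon)}2-\frac{3\delta}{32}=\frac{5\delta+16\varepsilon(1-\varepsilon)}{32},\qquad E[\tilde D\eta]=\frac{\delta^2}4 .
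\]

Let $W$ be a basis of the control space that is orthonormal in the population. Rescaling the window shows that its entries are $O(\delta^{-1/2})$. Hence $N^{-1}\sum_iW_iW_i'$ converges in probability to the identity when $N\delta\to\infty$. The sums $\sum_iW_i\tilde D_i$ and $\sum_iW_i\eta_i$ have mean zero and variance $O(N)$. The partitioned regression formula and Chebyshev's inequality then give
\[
\tilde\beta-\beta=\frac{\sum_i\tilde D_i\eta_i+O_p(1)}{\sum_i\tilde D_i^2+O_p(1)}=\frac{N\delta^2/4+O_p\big(\sqrt{N(\delta+\varepsilon)}\big)}{NE[\tilde D^2]\,(1+o_p(1))}.
\]
This is the stated expansion. For fixed $\varepsilon$ and $\delta$ of order $N^{-1/5}$, its leading term is of order $N^{-2/5}$, which proves the second claim.

Now let $\varepsilon=1/N$. Pass to a subsequence along which $N^{1/3}\delta$ either diverges or is bounded. In the first case, the leading term is of order $\delta$ and the remainder is $o_p(N^{-1/3})$, so $N^{1/3}(\tilde\beta-\beta)$ diverges. In the second case, $\sum_i(D_i-\psi_i)^2=O_p(N^{2/3})$. Given types and tie-breakers, $\tilde\beta$ is either undefined or normal with variance at least the reciprocal of this sum. Its error therefore cannot be $o_p(N^{-1/3})$. \qed

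\subsection{Proof of Proposition \ref{prop:rank}}

Use the smoothed score. Since $\psi$ is a function of $(\theta,X)$, we have $\V(\delta)\ge E\Var(D|\theta,\R,X)=\V_0$. Letting $\delta\to0$ in Theorem \ref{thm:main} gives the lower bound on information.

For the upper bounds, draw $R'$ from $\mu$, independently of $R$ given $(\theta,X)$. Jensen's inequality gives $\V(\delta)\le\Pr(D(R)\ne D(R'))$. Pass from $R$ to $R'$ in two stages. Replacing the lottery numbers changes $D$ with probability $2\V_0$ and preserves the distribution of $(\theta,R)$. Replacing the screened tie-breakers then moves each by at most $2\delta$. This changes the assignment only if it changes qualification at an option the applicant had reached. Hence
\[
\V(\delta)\le2\V_0+\Pr\big(|R_{v_k}-\tau_k|\le2\delta\text{ for some screened option }k\le K\big).
\]

Given $\theta$ and the other tie-breakers, the density of a screened tie-breaker varies by a factor of at most $e^G$ over $(0,1]$. Since $\{K\ge k\}$ is a product set,
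\[
\Pr\big(|R_{v_k}-\tau_k|\le2\delta\ \big|\ \theta,\ K\ge k\big)\le\frac{4e^G\delta}{1-\MID^{v_k}_k}.
\]
If screened tie-breakers are not shared, the denominator is 1. Since $\sum_k\Pr(K\ge k)=\bar K$, this gives $\V(\delta)\le2\V_0+C\bar K\delta$.

In general, fix $t\in(0,1]$ and consider each type's first screened option with $1-\MID^{v_k}_k<t$, if there is one. It is reached with probability at most $e^Gt$, and earlier options contribute at most $C\bar K\delta/t$ in total. Taking $t=\sqrt{\bar K\delta}$ gives $\V(\delta)\le2\V_0+C\sqrt{\bar K\delta}$, a bound that holds trivially when $\bar K\delta>1$.

Theorem \ref{thm:main} says that $1/\MSE\le C[\delta^{-2p}+N\V(\delta)]$. Take $\delta=\delta_0(N\bar K)^{-1/(2p+1)}$ when tie-breakers are not shared, and $\delta=\delta_0(N^2\bar K)^{-1/(4p+1)}$ in general. This yields the two upper bounds.

One screened Grade A school with a uniform tie-breaker and cutoff $1/2$ has $\bar K=3/2$ and window offer variance $\delta/2$. By Theorem \ref{thm:main}, its information is at least $cN^{2p/(2p+1)}$. For a shared tie-breaker, put $\delta=\delta_0N^{-2/(4p+1)}$ and $n=\lfloor\delta^{-1/2}\rfloor$. Consider serial dictatorship with a uniform tie-breaker and a common list of $n$ schools, with capacities chosen so that $\tau_k=1-2\delta(n+1-k)$. Let the labels alternate down the list, ending with 0 at the outside option. This market is $\delta$-separated, has $\bar K=1+\delta n(n+1)\le3$, and has window offer variance $n\delta/2\ge\sqrt\delta/4$. By Theorem \ref{thm:main}, its information is at least $cN^{4p/(4p+1)}$. \qed

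\subsection{Proof of Proposition \ref{prop:other}}

Fix $\delta\le\delta_0$. The density is constant, so $\mu=\nu$ and $\V(\delta)=\frac12\Pr(D(R)\ne D(R'))$, with $R'$ drawn as in the preceding proof. The pairs $(R_v,R'_v)$ are independent and identically distributed, with uniform marginals and correlation less than 1. By the bivariate central limit theorem, $\V(\delta)$ has a positive limit as $V\to\infty$. Thus $\limsup_N\EN\le\delta^{2p}$ for every $\delta\le\delta_0$, and so $\EN\to0$.

Now let $h=\Lambda(V/2-\sum_{v=1}^VR_v)$, with $\Lambda$ as in Lemma \ref{lem:h}. Its derivatives of order at most $p$ in each tie-breaker are bounded by a constant. By the Berry--Esseen theorem,
\[
E(D-h)^2\le\Pr\Big(\Big|\sum_{v=1}^VR_v-V/2\Big|\le1\Big)\le\frac C{\sqrt V}=\frac CN .
\]
The two-point argument in the proof of Theorem \ref{thm:main} therefore applies with $\beta_1$ equal to a small positive constant, giving $\MSE\ge c$. \qed

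\end{document}
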